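# Ensemble LDA without the variable ordering: optimal sample size in polynomial time for shallow Cholesky factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision matrix estimation and linear discriminant analysis (LDA) are studied when the modified Cholesky factor is sparse under an unknown variable ordering. With $k$ nonzero entries per row, a known ordering makes about $k\ln p$ observations sufficient, whereas the available polynomial-time guarantees without it ask for $k^2\ln p$. A one-pass ensemble estimator is shown to need only $k\ln p$ observations, which is optimal, whenever the spectrum is bounded and the underlying directed graph has bounded depth. No faithfulness, equal-variance or signal-strength condition is imposed. The resulting classifier matches LDA with known covariance for a random mean difference. A low-degree lower bound indicates that the dependence on depth cannot be removed.

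*Keywords:* Calibration; Ensemble learning; Gaussian Bayesian network; Precision matrix; Variable ordering

## 1. Introduction

High-dimensional LDA needs an estimate of the precision matrix $\Omega$. The modified Cholesky decomposition (MCD) of Pourahmadi (1999) provides one by regressing each variable on its predecessors, but the number $\varphi$ of nonzero coefficients depends on the ordering. Gao, Wang and Kang (2023) let classifiers built from random orderings vote. They analyzed each base classifier under $(\varphi+p)\ln p=o(n)$, and asked for an efficient way of choosing good orderings. Behind this lies a more basic question: can an efficient procedure work with as few observations as one that is told the ordering?

We use the loss $\|\hat\Omega-\Omega\|_F^2/p$, which remains meaningful when $p\gg n$. If the ordering is known and each variable has $k$ parents, this loss can be made small with about $k\ln p$ observations. Methods for an unknown ordering fall into two groups.

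The first group searches for the ordering. Penalized scores over all directed acyclic graphs (DAGs) can reach the known-order sample size, but require a global nonconvex search (van de Geer and Bühlmann, 2013; Aragam et al., 2015). Conditions on the noise variances allow the ordering to be found one variable at a time (Ghoshal and Honorio, 2018; Chen et al., 2019). Even with equal variances, the sample-optimal procedure of Gao, Tai and Aragam (2022) is not computationally efficient. Scalable relaxations such as that of Oh et al. (2026) start from a sparse estimate of $\Omega$, and so depend on the second group.

The second group avoids the search. The graphical lasso and CLIME use the sparsity of $\Omega$ itself (Rothman et al., 2008; Cai et al., 2011). Any two parents of a common child are linked in $\Omega$, so even a two-layer network can give $\Omega$ about $pk^2$ nonzero entries. The guarantees then require $n\gg k^2\ln p$. Ensembles over random orderings (Kang and Deng, 2020) meet the same count, since a child placed before two of its parents links them. This resembles sparse principal components, where the gap between $k$ and $k^2$ is believed to be unavoidable in polynomial time (Berthet and Rigollet, 2013).

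We prove that there is no such gap for DAGs of bounded depth, or more generally for models with a bounded number of unknown ordered blocks. To our knowledge, this is the first polynomial-time guarantee at the optimal sample size for these models that uses no identifiability condition. The estimator never looks for an ordering. It builds an ensemble that satisfies two order-free moment conditions on average, and these force accuracy under every shallow sparse factorization at once.

The ensemble is built with established tools: potential-based approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006) and online gradient descent (Zinkevich, 2003). Checking a forecast against statistics that depend on the forecast is the idea of calibration (Foster and Vohra, 1998; Hébert-Johnson et al., 2018). The new step is the proof that two such checks suffice.

Section 2 describes the method, and Section 3 states its guarantees. Section 4 gives lower bounds, and Section 5 discusses what remains open. Proofs are in the Appendix.

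## 2. Method

### 2.1. Model and algorithm

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, $p\ge3$, and let $\Omega=\Sigma^{-1}$. We assume the following condition for a known $h\ge1$.

(C1) The eigenvalues of $\Sigma$ lie in $[1/h,h]$.

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ the operator norm and $\|\cdot\|_1$ the sum of absolute entries. Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[1/h,h]$. This is the Frobenius projection onto a convex set containing $\Sigma$. Define

$$
\theta=\sqrt{\frac{\ln p}{n}},\qquad \psi(u)=\ln^2(1+e^u),\qquad \lambda_i=\Big(1+\frac{16h^6i}{n}\Big)\ln p,
$$

$$
w_i(z)=\psi'(\theta z-\lambda_i)-\psi'(-\theta z-\lambda_i).
$$

The function $w_i$ is a smooth form of soft thresholding. It is applied entrywise.

**Algorithm 1: Calibrated ensemble.**

Set $\Sigma_1=I$ and $\Gamma_0=\Gamma'_0=0$. For $i=1,\dots,n$:

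*Step 1.* Put $\Omega_i=\Sigma_i^{-1}$, $A_i=w_{i-1}(\Gamma_{i-1})$ and $A'_i=w_{i-1}(\Gamma'_{i-1})$.

*Step 2.* Update the covariance:
$$
W_i=\tfrac12(A_i\Omega_i+\Omega_iA_i^{\mathrm T})+\Omega_iA'_i\Omega_i,\qquad
\Sigma_{i+1}=\Pi\Big(\Sigma_i+\frac{\theta\,W_i}{4h^4\ln p}\Big).
$$

*Step 3.* With $r_i=\Omega_ix_i$, record the discrepancies:
$$
\Gamma_i=\Gamma_{i-1}+x_ir_i^{\mathrm T}-I,\qquad \Gamma'_i=\Gamma'_{i-1}+r_ir_i^{\mathrm T}-\Omega_i .
$$

*Output:* $\hat\Omega=n^{-1}\sum_{i=1}^n\Omega_i$.

Each round uses one eigendecomposition and a few matrix products, so the total cost is $O(np^3)$. The output is positive definite and equivariant under relabelling of the variables.

### 2.2. Block Cholesky decomposition

An *ordered partition* $\mathcal P=(C_1,\dots,C_L)$ splits $\{1,\dots,p\}$ into $L$ blocks, possibly empty. Put $V_t=C_1\cup\dots\cup C_t$. For $j\in C_t$, let $b_j\in\mathbb R^p$ be column $j$ of $(\Sigma_{V_tV_t})^{-1}$, padded with zeros. Then $b_j^{\mathrm T}X$ is the residual from regressing $X_j$ on the other variables in $V_t$, divided by the residual variance.

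One block gives the columns of $\Omega$. Singleton blocks give the rows of $D^{-1}T$ in the MCD $\Omega=T^{\mathrm T}D^{-1}T$. Kang et al. (2023) studied the intermediate case with known blocks. Here the blocks are unknown and appear only in the analysis.

By construction, for $j\in C_t$,

$$
\Sigma b_j=e_j+l_j,\qquad l_j\text{ supported on }C_{t+1}\cup\dots\cup C_L. \tag{1}
$$

Under (C1) we have $b_j^{\mathrm T}\Sigma b_j=(b_j)_j\le h$. Hence

$$
\|b_j\|_2\le h,\qquad \|l_j\|_2\le\|\Sigma b_j\|_2\le h. \tag{2}
$$

### 2.3. The two moment conditions

For a symmetric candidate $\Theta$, write $E=\Theta-\Omega$, with columns $E_j$. The discrepancies recorded in Step 3 have means of the form

$$
G=\Sigma\Theta-I=\Sigma E,\qquad G'=\Theta\Sigma\Theta-\Theta=E+E\Sigma E. \tag{3}
$$

An entrywise bound on $G$ is the population version of the CLIME constraint. It does not suffice alone, since a large error can be spread over many small entries. However, (1) and (3) give $b_j^{\mathrm T}Ge_j=E_{jj}+l_j^{\mathrm T}E_j$ and $G'_{jj}=E_{jj}+E_j^{\mathrm T}\Sigma E_j$. Subtracting,

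$$
E_j^{\mathrm T}\Sigma E_j=G'_{jj}-b_j^{\mathrm T}Ge_j+l_j^{\mathrm T}E_j. \tag{4}
$$

The first two terms on the right are controlled by the moment conditions, at a price linear in $\|b_j\|_1$. By symmetry of $E$, the last term involves only the columns of later blocks. Accuracy therefore passes from the last block to the first, whatever the blocks are.

## 3. Theoretical properties

**Definition 1.** For an ordered partition $\mathcal P$, let
$$
K(\mathcal P)=1+\frac1p\sum_j\|b_j\|_1,\qquad K^*(\mathcal P)=\frac1p\sum_j\big(\|b_j\|_1+\|\Sigma b_j\|_1\big).
$$

By (1), $K^*\ge K\ge1$.

**Theorem 1.** *Under (C1), the output of Algorithm 1 satisfies both of the following bounds for every $L$ and every ordered partition $\mathcal P$ into $L$ blocks:*

$$
\text{(i)}\quad \frac1p\,\mathbb E\|\hat\Omega-\Omega\|_F^2\le 28h^7\Big(K(\mathcal P)\sqrt{\tfrac{\ln p}{n}}\Big)^{2^{1-L}};
$$

$$
\text{(ii)}\quad \frac1p\,\mathbb E\|\hat\Omega-\Omega\|_F^2\le 15h^5(4h^2)^L\,K^*(\mathcal P)\sqrt{\tfrac{\ln p}{n}}.
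$$

Part (i) is the main result, since it needs only sparse regressions. Part (ii) gives a faster rate when the inverse factor is also sparse. The DAG of an MCD has an edge $i\to j$ whenever $i\ne j$ and $T_{ji}\ne0$.

**Corollary 1.** *Assume (C1), and let the DAG of the MCD under some ordering have $\varphi$ edges.*

(i) *Suppose that, for some $d\ge0$, each directed path contains at most $L-1$ vertices with more than $d$ parents. With $\bar k=1+(d+2)\varphi/p$,*
$$
\frac1p\,\mathbb E\|\hat\Omega-\Omega\|_F^2\le56h^8\Big(\frac{\bar k\ln p}{n}\Big)^{2^{-L}}.
$$

(ii) *Suppose that each directed path has at most $L$ vertices, and that a vertex has $\bar a$ ancestors on average. Then the same risk is at most $30h^6(4h^2)^L\sqrt{(1+\bar a)\ln p/n}$.*

Taking $d=0$ shows that, at bounded depth, $\hat\Omega$ is consistent as soon as $n\gg(1+\varphi/p)\ln p$. Taking $d>0$ permits arbitrarily long paths, provided few of their vertices have many parents. The maximum degree is unrestricted, and coefficients may cancel along different paths.

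We now turn to classification. Draw $n/2$ observations from each of $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$. Orthonormal contrasts within the classes give $n-2$ independent $N(0,\Sigma)$ vectors, independent of the sample means, and we apply Algorithm 1 to them.

Let $\delta=\mu_0-\mu_1$, $\hat\delta=\hat\mu_0-\hat\mu_1$ and $\Delta^2=\delta^{\mathrm T}\Omega\delta$. Classify $x$ by the sign of $(x-\frac12(\hat\mu_0+\hat\mu_1))^{\mathrm T}\hat\Omega\hat\delta$. Let $R_n$ be the conditional error rate under equal priors. We add two conditions.

(C2) The difference $\delta$ is drawn from $N(0,\nu_n^2I)$ for some $\nu_n>0$, independently of the sampling noise.

(C3) The bound $h$ is fixed, $p\to\infty$, and the smallest bound $\epsilon_n$ supplied by Theorem 1 tends to zero.

**Theorem 2.** *Under (C1)–(C3),*
$$
R_n=\Phi\left(-\big[1+O_P(\epsilon_n^{1/2}+p^{-1/2})\big]\frac{\Delta^2}{2\sqrt{\Delta^2+4p/n}}+O_P(n^{-1/2})\right).
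$$
*The rule that uses the true $\Omega$ in place of $\hat\Omega$ has the same expansion.*

When the coordinates of $\delta$ are of order one, this reads $R_n=\Phi(-[1+o_P(1)]\Delta/2)$. Gao, Wang and Kang (2023) obtain that form for a fixed $\delta$ when $n\gg(\varphi+p)\ln p$, with $\varphi$ counted under the ordering in use. For a random $\delta$ and bounded depth, $n\gg(1+\varphi/p)\ln p$ suffices, with $\varphi$ counted under the unknown good ordering.

## 4. Lower bounds

The sample size in Corollary 1 cannot be improved, even if the ordering is revealed. The proof is a standard application of Fano's method.

**Theorem 3.** *Let $p/(2k)\ge4$ be an integer, let $k/\ln p\to\infty$, and let $0<\alpha\le1$ satisfy $4n\alpha^2\le k\ln(p/4k)$. Consider the networks with two known layers of size $p/2$ and unit noise variances, in which every second-layer variable has $k$ parents with coefficients $\pm\alpha/\sqrt k$, and which satisfy (C1) with $h=36$. For large $p$, every estimator $\tilde\Omega$ has $p^{-1}\mathbb E\|\tilde\Omega-\Omega\|_F^2\ge\alpha^2/16$ on one of them.*

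Suppose $\ln p\ll k\le p^{0.9}$. The choice $\alpha=1$ shows that the sample complexity at any fixed depth $L\ge2$ and fixed small accuracy is of order $k\ln p$. This holds with or without the ordering, and with or without a polynomial time limit. These networks also have $K^*=2+\alpha\sqrt k$. Taking equality in the condition on $\alpha$ shows that the rate in Theorem 1(ii) is optimal when $\alpha\sqrt k\ge1$.

The next result concerns growing depth. It uses the low-degree framework (Hopkins, 2018; Kunisky et al., 2019).

**Theorem 4.** *There are absolute constants $h_0,C_0$ with the following property. Fix $0<\eta<1/2$, let $k\to\infty$ through powers of two, and put*
$$
L=8\log_2k+3,\qquad p=k^4L,\qquad n=\lfloor k^{3/2-\eta}\rfloor .
$$
*There are distributions $\mathbb P_k,\mathbb Q_k$ on a space of dimension polynomial in $k$ such that:*

(i) *Uniformly over polynomials $f$ of degree at most $k^{\eta/3}$,*
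$$
|\mathbb E_{\mathbb P_k}f-\mathbb E_{\mathbb Q_k}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_k}f}.
$$

(ii) *Suppose a polynomial-time estimator based on $n$ observations has $p^{-1}\mathbb E\|\tilde\Omega-\Omega\|_F^2=o(1/L)$, uniformly over models that satisfy (C1) with $h_0$ and have an $L$-block partition with $K\le C_0\sqrt{kL}$. Then a randomized polynomial-time test distinguishes $\mathbb P_k$ from $\mathbb Q_k$ with vanishing error.*

For these models $K\theta\le k^{-1/4+\eta/2+o(1)}$. Hence a polynomial-time bound of the form $e^{o(L)}(K\theta)^c$, with fixed $c>0$, would solve a problem on which all low-degree polynomials fail. This is evidence that an exponential dependence on depth is necessary. It is not a proof of hardness against all polynomial-time algorithms.

## 5. Discussion

For shallow, well-conditioned models, an unknown ordering costs only a constant factor in sample size, even in polynomial time. One ensemble adapts to all shallow orderings without selecting any of them.

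Several limits remain. The sample size in Corollary 1(i) grows doubly exponentially with $L$, while Theorem 4 supports only a single exponential. The exponent $2^{1-L}$ comes from repeated square roots, as in the error bounds of Sturm (2000), and we do not know whether it is optimal. The estimator does not recover the graph. Theorem 2 covers a random mean difference rather than every one. Finally, the constants in Algorithm 1 were chosen for the proof, and we have not studied its numerical performance.

## Appendix A

### A.1. Proof of Theorem 1

The loss never exceeds $h^2$, so both bounds are trivial if $\theta>1/(16h^3)$. Assume $\theta\le1/(16h^3)$. We need two lemmas.

**Lemma 1.** *Let $Y=UV-c$, where $(U,V)$ is centered normal with both variances at most $h^3$, and $|c|\le h^3$. For every real $u$,*
$$
\mathbb E\,\psi(u+\theta Y-16h^6\theta^2)\le\psi(u)+\theta\psi'(u)\,\mathbb EY .
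$$
*Moreover, $(\psi')^2\le4\psi$ and $u\le\sqrt{\psi(u)}$.*

**Proof.** Put $f(u)=\ln(1+e^u)\ge u$. Then $0<f'\le\min(1,f)$ and $f''\le f'$. This gives the last two claims, and also $\psi''=2f'^2+2ff''\le2\psi'$. Integrating $(\ln\psi')'\le2$ yields, for $z$ of either sign,

$$
\psi(u+z)-\psi(u)\le\tfrac12\psi'(u)(e^{2z}-1). \tag{5}
$$

We have $|Y|\le\frac12h^3\{(1+\xi_1^2)+(1+\xi_2^2)\}$ for standard normal $\xi_1,\xi_2$, possibly dependent. Hence $|2\theta\,\mathbb EY|\le1/4$, and by convexity
$$
\mathbb E\,Y^2e^{2\theta|Y|}\le h^6\,\mathbb E(1+\xi_1^2)^2e^{(1+\xi_1^2)/8}=9e^{1/8}\sqrt{4/3}\,h^6\le12h^6 .
$$
Using $e^z\le1+z+z^2e^{|z|}/2$, we obtain
$$
\mathbb Ee^{2\theta Y}\le1+2\theta\,\mathbb EY+24h^6\theta^2\le(1+2\theta\,\mathbb EY)\,e^{32h^6\theta^2}.
$$
Now take $z=\theta Y-16h^6\theta^2$ in (5). □

Let $\Theta$ be drawn uniformly from $\Omega_1,\dots,\Omega_n$, and define $E,G,G'$ as in Section 2.3. Expectations below include this draw.

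**Lemma 2.** *If $F,F'$ are nonrandom and $\|F\|_F^2+\|F'\|_F^2\le2h^2p$, then*
$$
\big|\mathbb E[\langle F,G\rangle+\langle F',G'\rangle]\big|\le\theta\big\{17h^6(\|F\|_1+\|F'\|_1)+5h^4p\big\}.
$$

**Proof.** Let
$$
\Psi_i=\sum_z\big\{\psi(\theta z-\lambda_i)+\psi(-\theta z-\lambda_i)\big\},
$$
where $z$ runs over the $2p^2$ entries of $\Gamma_i$ and $\Gamma'_i$. Then $\Psi_0=4p^2\ln^2(1+1/p)\le4$.

Condition on $x_1,\dots,x_{i-1}$, which determine $\Omega_i$, $A_i$, $A'_i$ and $\Sigma_{i+1}$. The increments of $\Gamma$ and $\Gamma'$ have conditional means $(\Sigma-\Sigma_i)\Omega_i$ and $\Omega_i(\Sigma-\Sigma_i)\Omega_i$. Each entry of these increments, and its negative, satisfies the hypothesis of Lemma 1. Also $\lambda_i-\lambda_{i-1}=16h^6\theta^2$. Summing Lemma 1 over entries and signs gives

$$
\mathbb E[\Psi_i\mid x_1,\dots,x_{i-1}]\le\Psi_{i-1}+\theta\langle\Sigma-\Sigma_i,W_i\rangle. \tag{6}
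$$

Since $\psi'>0$ and $(\psi')^2\le4\psi$,
$$
\|W_i\|_F^2\le2h^4(\|A_i\|_F^2+\|A_i'\|_F^2)\le8h^4\Psi_{i-1}.
$$
Put $\Xi_i=2h^4\ln p\,\|\Sigma-\Sigma_{i+1}\|_F^2$. The projection $\Pi$ does not increase the distance to $\Sigma$, so

$$
\Xi_i\le\Xi_{i-1}-\theta\langle\Sigma-\Sigma_i,W_i\rangle+\frac{\|W_i\|_F^2}{8h^4n}. \tag{7}
$$

The inner products cancel when (6) and (7) are added. Thus $\mathbb E(\Psi_i+\Xi_i)\le(1+1/n)\,\mathbb E(\Psi_{i-1}+\Xi_{i-1})$, and
$$
\mathbb E\Psi_n\le e\,(4+2h^6p\ln p)\le9h^6p\ln p .
$$

Every entry $z$ at time $n$ satisfies $\theta|z|\le\lambda_n+\sqrt{\psi(\theta|z|-\lambda_n)}$, and $\lambda_n\le17h^6\ln p$. By the Cauchy–Schwarz inequality,
$$
\theta\,\big|\langle F,\Gamma_n\rangle+\langle F',\Gamma'_n\rangle\big|\le17h^6\ln p\,(\|F\|_1+\|F'\|_1)+\sqrt{2h^2p\,\Psi_n}.
$$
Finally, $\mathbb E\Gamma_n=n\,\mathbb EG$ and $\mathbb E\Gamma'_n=n\,\mathbb EG'$. Take expectations and divide by $n\theta=(\ln p)/\theta$. □

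**Proof of Theorem 1.** Put $U_t=C_t\cup\dots\cup C_L$ and
$$
\beta_t=\frac1p\,\mathbb E\sum_{j\in U_t}\|E_j\|_2^2,\qquad \gamma_t=\frac1p\,\mathbb E\sum_{j\in U_t}E_j^{\mathrm T}\Sigma E_j .
$$
Then $\beta_t\le h\gamma_t$ and $\beta_{L+1}=\gamma_{L+1}=0$. By Jensen's inequality, the risk of $\hat\Omega$ is at most $\beta_1$.

(i) Let $\tau=K\theta$. We may assume $\tau\le1$. Let $F$ and $F'$ have columns $-b_j$ and $e_j$ for $j\in U_t$, and zero columns elsewhere. By (2), Lemma 2 applies, and its bound is at most $22h^6\tau p$.

For $j\in U_t$, the vector $l_j$ is supported on $U_{t+1}$. By (2) and the symmetry of $E$,
$$
\sum_{j\in U_t}l_j^{\mathrm T}E_j\le h\sqrt p\,\Big(\sum_j\sum_{i\in U_{t+1}}E_{ij}^2\Big)^{1/2}=h\sqrt p\,\Big(\sum_{i\in U_{t+1}}\|E_i\|_2^2\Big)^{1/2}.
$$
Summing (4) over $U_t$ and taking expectations therefore gives
$$
\beta_t\le22h^7\tau+h^2\sqrt{\beta_{t+1}}.
$$
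Since $22+\sqrt{28}\le28$, downward induction yields $\beta_t\le28h^7\tau^{2^{t-L}}$.

(ii) By (1) and (3),
$$
(\Sigma b_j)^{\mathrm T}G'e_j-b_j^{\mathrm T}Ge_j=E_j^{\mathrm T}\Sigma E_j+(El_j)^{\mathrm T}\Sigma E_j. \tag{8}
$$
Let $\mathcal B$ have columns $b_j$. By (1), $\mathcal B^{\mathrm T}\Sigma\mathcal B$ is block diagonal, and its $t$th block is a principal submatrix of $(\Sigma_{V_tV_t})^{-1}$. Hence $\|\Sigma\mathcal B\|\le h$. The matrix $\Sigma\mathcal B-I$, whose columns are the $l_j$, thus has norm at most $2h$.

Sum (8) over $U_t$ and apply Lemma 2 with columns $-b_j$ and $\Sigma b_j$. The vectors $El_j$ involve only the columns of $E$ in $U_{t+1}$, so
$$
\gamma_t\le22h^6K^*\theta+2h\sqrt{\gamma_t\gamma_{t+1}}.
$$
It follows that $\gamma_t\le44h^6K^*\theta+4h^2\gamma_{t+1}$. Therefore $\beta_1\le44h^7K^*\theta\,(4h^2)^L/(3h^2)$, which implies the claim. □

### A.2. Proof of Corollary 1

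(i) Call a vertex heavy if it has more than $d$ parents. Put $j$ in $C_t$ if the largest number of heavy vertices on a path ending at $j$ is $t-1$. Each $V_t$ contains the parents of its members, so
$$
(\Sigma_{V_tV_t})^{-1}=\sum_{c\in V_t}T_cT_c^{\mathrm T}/D_{cc},
$$
where $T_c^{\mathrm T}$ is row $c$ of $T$ restricted to $V_t$.

Column $j\in C_t$ receives contributions only from $c=j$ and from the children of $j$ in $C_t$. Those children are not heavy. The vectors $b_j$ thus have at most $p+\varphi+(d+1)\varphi=p\bar k$ nonzero entries in total. By (2) and the Cauchy–Schwarz inequality, $K\le2h\sqrt{\bar k}$. Apply Theorem 1(i).

(ii) Use the same partition with $d=0$. No block contains an edge, so $b_j=T_j/D_{jj}$ and $\Sigma b_j$ is column $j$ of $T^{-1}$. That column is supported on $j$ and its descendants. Each of the two families has at most $p(1+\bar a)$ nonzero entries, so $K^*\le2h\sqrt{1+\bar a}$. Apply Theorem 1(ii). □

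### A.3. Proof of Theorem 2

Write $\hat\delta=\delta+\zeta$, $\hat E=\hat\Omega-\Omega$ and $\hat w=\hat\Omega\hat\delta$. Let $\zeta'$ be the error in the estimated midpoint. Then $\zeta\sim N(0,4\Sigma/n)$, $\zeta'\sim N(0,\Sigma/n)$, $\delta$ and $\hat\Omega$ are independent. The two conditional error rates are
$$
\Phi\Big(\frac{-\hat w^{\mathrm T}\delta/2\pm\hat w^{\mathrm T}\zeta'}{\|\Sigma^{1/2}\hat w\|_2}\Big),
$$
and the term containing $\zeta'$ is $N(0,1/n)$.

By (C1) and (C2), $\Delta^2$ and $\|\delta\|_2^2$ are of exact order $\nu_n^2p$ in probability. Independence and Theorem 1 give
$$
\mathbb E\|\hat E\delta\|_2^2\le\nu_n^2p\,\epsilon_n,\qquad \mathbb E\|\hat E\hat\delta\|_2^2\le(\nu_n^2+4h/n)\,p\,\epsilon_n .
$$
Hence the numerator satisfies
$$
\hat w^{\mathrm T}\delta=\Delta^2+\delta^{\mathrm T}\hat E\delta+\delta^{\mathrm T}\hat\Omega\zeta=\Delta^2[1+O_P(\epsilon_n^{1/2})]+O_P(\Delta/\sqrt n).
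$$
For the denominator,
$$
\hat\delta^{\mathrm T}\Omega\hat\delta=\Delta^2+\tfrac4n\chi_p^2+O_P(\Delta/\sqrt n)=(\Delta^2+4p/n)[1+O_P(p^{-1/2})].
$$
The norm $\|\Sigma^{1/2}\hat w\|_2$ differs from the square root of this quantity by at most $\sqrt h\,\|\hat E\hat\delta\|_2$. Both arguments of $\Phi$ therefore have the stated form, and $R_n$ is the value of $\Phi$ at a point between them. Setting $\hat E=0$ gives the claim for known $\Omega$. □

### A.4. Proof of Theorem 3

**Lemma 3.** *Let $B$ be a $q\times q$ matrix with independent rows, each having $k$ nonzero entries $\pm k^{-1/2}$. Suppose the signs are independent and uniform given the supports, and each column has $k$ nonzero entries in expectation. If $q\to\infty$ and $k/\ln q\to\infty$, then $P(\|B\|\le5)\to1$.*

**Proof.** By Chernoff's bound, all columns have at most $2k$ nonzero entries with probability tending to one. Condition on such supports.

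We use Corollary 3.12 of Bandeira and van Handel (2016). If a symmetric $m\times m$ matrix has independent, symmetrically distributed entries bounded by $\sigma_*$, with row sums of variances at most $\sigma^2$, then its norm exceeds $3\sigma+t$ with probability at most $me^{-ct^2/\sigma_*^2}$, for an absolute $c>0$. Apply this to the symmetric dilation of $B$, with $\sigma^2=2$, $\sigma_*=k^{-1/2}$ and $t=1/2$. □

**Proof of Theorem 3.** Put $q=p/2$ and $M=q/k$. Split every row of $B$ into $k$ cells of length $M$. Independently in each cell, place $\pm k^{-1/2}$ at a uniform position with a uniform sign. Let the two layers be $Z\sim N(0,I_q)$ and $\alpha BZ+N(0,I_q)$. An off-diagonal block of $\Omega$ is $-\alpha B$, and (C1) holds with $h=36$ when $\|B\|\le5$.

Fix a matrix $B_0$. In each cell, at most one of the $2M$ possible values lies at squared distance less than $1/(2k)$ from $B_0$. If $\|B-B_0\|_F^2<q/4$, at least half of the cells take that value. This has probability at most
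$$
\pi=2^{qk}(2M)^{-qk/2}=(M/2)^{-qk/2}.
$$

Comparison with the model $B=0$ bounds the mutual information between $B$ and the sample by $n\alpha^2q/2$. By Fano's inequality, any estimator $\tilde B$ satisfies
$$
P(\|\tilde B-B\|_F^2<q/4)\le\frac{n\alpha^2q/2+\ln2}{\ln(1/\pi)}\le\frac14+o(1).
$$
By Lemma 3, with probability at least $1/2$ we have both $\|B\|\le5$ and $\|\tilde\Omega-\Omega\|_F^2\ge\alpha^2p/8$. □

### A.5. Proof of Theorem 4

Put $r=\log_2k$, $N=2r+1$ and $q=k^4$. Let $m_i=2^{-|i-r-1|}$ for $1\le i\le N$, and $\omega=\|m\|_2$, so that $1\le\omega^2\le5/3$. Let $H$ be the symmetric orthogonal $k\times k$ Hadamard matrix.

Split $q$ columns into $k^2$ groups of size $k^2$, and assign $k$ groups to each of $k$ rows. Form a $k\times q$ matrix $B$ by placing one entry $\pm k^{-1/2}$ in each group, in the row that owns it. Positions and signs are independent and uniform. Let $S$ be diagonal with independent uniform signs, and put $A=SHB$. Then $AA^{\mathrm T}=I$.

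Under $\mathbb P_k$, draw $A$ once, and then draw $n+1$ independent copies of $(Z,V)$ with
$$
Z\sim N(0,I_q),\qquad V=\frac{\omega AZ+N(0,I_k)}{\sqrt{1+\omega^2}} .
$$
Given $A$, the vector $V$ is standard normal and $\operatorname{Cov}(V,Z)=\rho A$, where $\rho=\omega/\sqrt{1+\omega^2}$. Under $\mathbb Q_k$, all coordinates are independent standard normal.

**Proof of (i).** Let $\mathcal L_\rho^A$ be the likelihood ratio given $A$. A Gaussian integral gives
$$
\mathbb E_{\mathbb Q_k}\big[\mathcal L^A_{t\rho}\,\mathcal L^{A'}_\rho\big]=\det(I-t\rho^2AA'^{\mathrm T})^{-(n+1)},\qquad0\le t\le1 .
$$
The Ornstein–Uhlenbeck operator with correlation $\sqrt t$ maps $\mathcal L^A_\rho$ to $\mathcal L^A_{t\rho}$. So the coefficient of $t^d$ is the inner product of the Hermite components of degree $2d$. Components of odd degree vanish.

This coefficient has modulus at most $\{(n+1)\chi\}^d$, where $\chi$ is the sum of the moduli of the eigenvalues of $AA'^{\mathrm T}$. By the Cauchy–Schwarz inequality, it suffices to prove, for independent $A,A'$, that

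$$
\sum_{1\le d\le k^{\eta/3}}(n+1)^d\,\mathbb E\chi^d\to0. \tag{9}
$$

Let $J\sim\mathrm{Bin}(k^2,k^{-2})$ count the groups in which $B$ and $B'$ use the same column. The matrix $BB'^{\mathrm T}$ is diagonal. Its nonzero entries lie on a set $\mathcal I$ of size at most $J$, and $\|BB'^{\mathrm T}\|_1\le J/k$. The nonzero eigenvalues of $AA'^{\mathrm T}$ are those of the $\mathcal I\times\mathcal I$ submatrix of $BB'^{\mathrm T}HS'SH$. Hence $\chi$ is at most the sum of the absolute entries of that submatrix.

Each entry of $HS'SH$ is an average of $k$ independent signs, so its $L^d$ norm is at most $\sqrt{d/k}$. Minkowski's inequality gives
$$
\mathbb E[\chi^d\mid B,B']\le(J^2\sqrt d\,k^{-3/2})^d .
$$
All factorial moments of $J$ are at most one, so $\mathbb EJ^{2d}\le(2d)^{2d}$. The $d$th term of (9) is therefore at most $(8d^{5/2}k^{-\eta})^d\le(8k^{-\eta/6})^d$. This proves (9).

**Proof of (ii).** We hide the signs $S$ in the variable ordering.

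*A scalar chain.* Put $\varrho_i=m_{i+1}/m_i\in\{2,\frac12\}$. Given an input $y$, let $s_1\sim N(0,\frac12)$ and, for $i<N$,
$$
f_i=s_i+\varepsilon,\qquad s_{i+1}=4\varrho_i(s_i-f_i)+\varepsilon,\qquad g_i=(4\varrho_i+3/\varrho_i)s_i+s_{i+1}+\varepsilon .
$$
For $i\le N$, let
$$
v_i=m_iy+\varepsilon,\qquad a_i=s_i+v_i,\qquad a'_i=s_i-v_i .
$$
Each $\varepsilon$ denotes a fresh standard normal variable. Order the $4N-2$ variables $a,a',f,g$ as

$$
a_1,\ (f_1,a_2,g_1,a'_1),\ \dots,\ (f_{N-1},a_N,g_{N-1},a'_{N-1}),\ a'_N. \tag{10}
$$

We claim that, for $i<N$, the input $y$ has coefficient zero when $a_{i+1}$ or $a_i'$ is regressed on $y$ and its predecessors in (10).

The predecessors of $a_{i+1}$ determine $s_1,\dots,s_{i-1}$. Given them and $y$, the variable $s_i$ has precision 4. One unit comes from each of its own equation, $g_{i-1}$, $f_i$ and $a_i$. For $i=1$, its own equation gives two units and $g_0$ is absent. The input enters only through $a_i-m_iy$, so its coefficient in the conditional mean of $s_i$ is $-m_i/4$. Its coefficient for $a_{i+1}$ is thus $-\varrho_im_i+m_{i+1}=0$.

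Given $y$ and the predecessors of $a'_i$, let $\Lambda$ be the precision matrix of $(s_i,s_{i+1})$. Its second column is $(3/\varrho_i,3)^{\mathrm T}$. The coefficient of $y$ in the conditional mean of the pair is
$$
-\Lambda^{-1}(m_i,m_{i+1})^{\mathrm T}=(0,-m_{i+1}/3)^{\mathrm T}.
$$
Since $a_i'=2s_i-a_i$, the claim follows. For the end variables $a_1$ and $a'_N$, the coefficients of $y$ are $m_1$ and $-2m_N/3$. Both have modulus at most $1/k$.

*The network.* A module consists of $k$ chains whose inputs are the coordinates of $HBZ$. In chain $c$, swap the labels of $a_i$ and $a'_i$ for all $i$ if $S_{cc}=-1$. For each $i$, replace the $k$-vectors $f_i$ and $g_i$ by $Hf_i$ and $Hg_i$. The network consists of $Z$ and $q/k$ modules with independent $(S,B)$. It has $q(4N-1)=p$ variables.

Let $\tilde v_i\in\mathbb R^k$ be half the difference of the relabelled pairs in a module. Then

$$
\tilde v_i=m_iAZ+N(0,I_k). \tag{11}
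$$

The variables $(s,f,g)$ are independent of $(Z,\tilde v)$, and their law does not depend on $(S,B)$.

The map from a chain's noise variables to $(s,f,g)$ is banded with bounded entries, because $s_i-f_i$ is a single noise term. Its inverse is banded and bounded by the defining equations. By Lemma 3, the stacked matrices $B$ have norm at most 5 with probability tending to one. On that event, (C1) holds with an absolute constant $h_0$.

Take $Z$ as the first block. Form one further block for each position in (10), using the roles that the variables had before relabelling. This gives $4N-1=L$ blocks. Within a block, the variables are independent given the earlier blocks. This remains true after multiplication by $H$, because all chains have the same conditional variances.

We now count regression coefficients. The direct effect of $Z$ on $f_i$ or $g_i$ is a scalar multiple of $HBZ$. Its effect on $Hf_i$ or $Hg_i$ is thus a multiple of $BZ$, with $k$ terms per coordinate. The end variables have $k^2$ coefficients on $Z$, each at most $k^{-2}$ in modulus. By the claim, no other variable depends directly on $Z$. All remaining coefficients involve only the fewer than $4Nk$ variables of the same module. By (2), $K\le C_0\sqrt{kL}$.

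*The test.* From each of the first $n$ pairs $(Z,V)$, build one module by generating $(s,f,g)$ independently and setting
$$
\tilde v=\frac m\omega\otimes\sqrt{1+\omega^2}\,V+N\big(0,(I-mm^{\mathrm T}/\omega^2)\otimes I_k\big).
$$
Simulate the other modules from $Z$, using their own draws of $(S,B)$. Put the special module in a uniformly random position. The draws and the position are held fixed across observations. Under $\mathbb P_k$, this produces $n$ observations from the network.

Run the estimator on them. The change of coordinates to $(Z,s,f,g,\tilde v)$ is known and well conditioned. In these coordinates, (11) shows that the $(\tilde v_{r+1},Z)$ block of the precision matrix is $-A$ in each module. The total squared error is $o_P(p/L)=o_P(q)$, and the $q/k$ modules are exchangeable. So the special module yields an estimate $\hat A$ with $\|\hat A-A\|_F^2=o_P(k)$. Clip its singular values at one, which does not increase this error.

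Finally, compute $V^{\mathrm T}\hat AZ$ on the unused pair. Under $\mathbb Q_k$, its conditional mean is zero and its conditional variance is at most $k$. Under $\mathbb P_k$, given $A$ and $\hat A$, its mean is $\rho\langle\hat A,A\rangle=\rho k(1-o_P(1))$ and its variance is at most $2k$. Since $\rho^2\ge1/2$, thresholding at $\rho k/2$ gives vanishing error by Chebyshev's inequality. □
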